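# Overlapping districts and the distributionally robust TSP

Claude

*Autonomous unpublished manuscript*

Carlsson and Behroozi allocate $m$ vehicles under ambiguous demand by partitioning the service region and balancing the districts' worst-case travelling salesman workloads over a Wasserstein ball. We determine how much is lost by partitioning a convex planar region. For fixed data and radius $t>0$, the best partition has a worst-case workload of order $m^{-1/2}$, with a constant that we compute. A fully pooled fleet achieves $V/m$, where $V$ is the worst-case workload of the whole region. We construct connected districts in which almost every location has at most two eligible vehicles and which achieve exactly $V/m$, for every data set, radius and fleet size, when the choice between the two is made after demand is observed. Convex districts cannot do this in general. In the unit square, a second construction, with possibly disconnected districts, has a worst-case expected tour length within an absolute constant of pooling for every number of customers $N\ge\max\{2,(V/t)^2\}$. If customers arrive in adversarial order and must be assigned at once, then for fixed data and radius two vehicles per location lose a factor of order $\sqrt{\log m}$, while three lose only a constant.

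## 1 Introduction

When the demand density $f$ is known, dividing a territory among $m$ vehicles costs nothing to first order. The length of a long tour through a district $D$ is proportional to $\iint_D\sqrt f\,dA$, and this integral can be split into $m$ equal shares. When $f$ is ambiguous, demand may gather in a single district while the other vehicles stand idle. Carlsson and Behroozi [7] guard against this by computing the largest workload of each district over a Wasserstein ball, and then adjusting a partition until these values are equal.

We ask how far their guarantee can be improved. We keep their ambiguity set and their workload functional, but allow districts to overlap, so that a customer may be served by any vehicle whose district contains it. If $V$ is the worst-case workload of the whole region, then no arrangement can guarantee less than $V/m$ per vehicle. Our results, for a convex region, are the following.

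- **Partitions lose a factor of order $\sqrt m$.** For fixed data and radius, the best partition guarantees $(1+o(1))\sqrt{I/m}$, where $I$ is an explicit integral (Theorem 8).
- **Two vehicles per location lose nothing.** There are always connected districts that guarantee exactly $V/m$. They can be read off from the single-vehicle worst-case density of [7] (Theorem 10).
- **Convexity can remove this gain.** For each $m$ and $k\le m$ there is an instance in the unit square on which convex districts, with $k$ vehicles per location, guarantee no better than a constant times $V/\sqrt{km}$. This order is always attainable (Theorem 12).
- **The gain persists for finitely many customers.** In the unit square, two vehicles per location match the worst case of pooling up to an absolute constant once there are $\max\{2,(V/t)^2\}$ customers, whatever the fleet size (Theorem 14).
- **Immediate assignment requires three vehicles per location.** For fixed data and radius and adversarial arrivals, the best guarantee with two is of order $\sqrt{\log m}/m$. With three it is of order $1/m$ (Theorem 15).

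Section 2 sets up the model, and Section 3 solves its continuous approximation. Section 4 treats finitely many customers, and Section 5 treats customers who arrive one at a time. Two auxiliary proofs appear in the Supplement.

### 1.1 Related work

Our problem combines robust districting with the theory of limited flexibility, and our proofs borrow from load balancing.

#### 1.1.1 Districting problems in vehicle routing

Carlsson [6] gives asymptotically balanced partitions for a known density. Carlsson and Delage [8] treat ambiguity described by moments, and [7] treats Wasserstein ambiguity; both use power diagrams, whose cells are disjoint and convex. More recently, Liu and Liu [14] give a conic formulation for the problem of [7], bound its value in terms of the radius, and derive partition rules for several vehicles. Theorem 8 limits what any partitioning method can guarantee against the Wasserstein ball.

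#### 1.1.2 Limited flexibility

Jordan and Graves [11] showed that a sparse *chain* of shared products can perform almost as well as a fully flexible production system. Chou, Teo and Zheng [9] related worst-case performance to graph expansion. The cut formula in Lemma 5 is the usual starting point of that literature.

In vehicle routing, customers have been shared through paired vehicles [1], flexible zones between core territories [19], and overlapping adjacent routes [13]. The last of these, due to Ledvina, Qin, Simchi-Levi and Wei, is closest in spirit to this paper. It concerns random order sizes at known customers and uses a chain. With an ambiguous spatial distribution, chains do not improve the order $m^{-1/2}$, and a positive fraction of all pairs of vehicles must share territory. We know of no earlier result on the amount of overlap required in this setting.

#### 1.1.3 Load balancing and geometric tools

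The greedy rule and the halving adversary in Section 5 are adapted from Azar, Naor and Rom [3], who proved that online assignment with restricted servers has competitive ratio $\Theta(\log m)$. Sharing work along the rows and columns of an array is familiar from distributed computing [15]. We also use Rosenblatt's transformation [18] and the space-filling-curve ordering of Platzman and Bartholdi [17]. Lemma 13 is a discrete form of the known fact that monotone maps have bounded variation [2], and the duality argument in Lemma 9 is standard for Wasserstein balls [16].

### 1.2 Notational conventions

The service region $\mathcal R\subset\mathbb R^2$ is compact and convex, with nonempty interior. Distances are Euclidean, and $[m]=\{1,\dots,m\}$. We use $n$ for the number of data points and $N$ for the number of customers to be served. All vehicles start and finish at one depot in $\mathcal R$, and the *makespan* is the length of the longest tour. The letters $c$ and $C$ denote positive absolute constants.

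## 2 Preliminaries

Fix distinct data points $x_1,\dots,x_n\in\mathcal R$ with empirical distribution $\hat f$, and a radius $t>0$.

**Definition 1** (Worst-case workload). The Wasserstein distance $\mathcal D(\mu_1,\mu_2)$ is the minimum of $\int\|x-y\|\,d\pi$ over couplings $\pi$ of $\mu_1$ and $\mu_2$. Let $\mathcal A$ be the convex set of probability measures $\mu$ on $\mathcal R$ with $\mathcal D(\mu,\hat f)\le t$. Writing $f_\mu$ for the density of the absolutely continuous part of $\mu$, put
$$V(D)=\sup_{\mu\in\mathcal A}\iint_D\sqrt{f_\mu}\,dA,\qquad V=V(\mathcal R).$$

Computing $V(D)$ is problem (16) of [7]. Its relevance comes from the following theorem [4].

**Theorem 2** (BHH Theorem). *There is a constant $\beta>0$ with the following property. If $Y_1,Y_2,\dots$ are independent with law $\mu$ on $\mathcal R$, and $D$ is a Borel set, then almost surely the shortest tour through $\{Y_1,\dots,Y_N\}\cap D$ has length $\beta\sqrt N\iint_D\sqrt{f_\mu}\,dA+o(\sqrt N)$.*

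We also use the elementary bound [10] that any $s\ge1$ points in a square of side $\ell$, together with its center, lie on a tour of length at most $c_0\ell\sqrt s$, where $c_0$ is absolute. From [7] we need only its Theorem 7.

**Theorem 3** (Worst-case density). *Among the densities in $\mathcal A$, the integral $\iint_{\mathcal R}\sqrt f\,dA$ is maximized by one of the form*
$$f^*(x)=\tfrac14\big(\nu_0\min_i\{\|x-x_i\|-\lambda_i\}+\nu_1\big)^{-2}.$$

The expression in parentheses is Lipschitz. It cannot vanish on $\mathcal R$, because $f^*$ would then fail to be integrable. Hence $f^*$ is positive and continuous.

**Definition 4** (Plans). A *plan* $P$ consists of Borel sets $D_1,\dots,D_m$, called districts, whose union is $\mathcal R$ and whose boundaries have zero area. It has *overlap* $k$ if almost every point lies in at most $k$ districts. Its cost is
$$\mathsf{Cost}(P)=\sup_{\mu\in\mathcal A}\ \min_{E_1,\dots,E_m}\ \max_j\iint_{E_j}\sqrt{f_\mu}\,dA, \tag{1}$$
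where the minimum is over Borel partitions of $\mathcal R$ with $E_j\subset D_j$.

A plan with overlap one is a partition, and its cost $\max_jV(D_j)$ is the objective of [7]. *Pooling* is the plan with $D_j=\mathcal R$ for all $j$.

For $T\subset[m]$, the *cell* $C_T$ consists of the points whose set of eligible vehicles is exactly $T$. We write $U(S)=\bigcup_{T\subset S}C_T$ for the territory that only the vehicles in $S$ can serve.

**Lemma 5.** *For each $\mu$, the minimum in (1) equals*
$$h(\mu)=\max_{\emptyset\ne S\subset[m]}\frac1{|S|}\iint_{U(S)}\sqrt{f_\mu}\,dA .$$
*For $N$ independent customers with law $\mu$, the least makespan permitted by $P$ is almost surely $(\beta h(\mu)+o(1))\sqrt N$. Moreover,*
$$\mathsf{Cost}(P)=\max_{\emptyset\ne S\subset[m]}\frac{V(U(S))}{|S|}\ \ge\ \frac Vm, \tag{2}$$
*with equality for pooling.*

*Proof.* This is an application of the max-flow min-cut theorem, given in Section A of the Supplement. ∎

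## 3 Worst-case workloads of overlapping districts

The effect of overlap is easiest to see when demand is unconstrained.

**Example 6** (Rows and columns). Let $\mathcal R$ be the unit square and $t\ge\sqrt2$. Then $V(D)=\sqrt{\operatorname{Area}(D)}$, so the best partition has cost $1/\sqrt m$. For even $m$, use instead $m/2$ equal horizontal strips and $m/2$ equal vertical strips. If $S$ contains $i$ strips of the first kind and $j$ of the second, then
$$V(U(S))=\frac{2\sqrt{ij}}m\le\frac{i+j}m .$$
By (2), this plan has cost $1/m$, the same as pooling.

### 3.1 The limits of partitioning

The largest mass that can be moved to a point $x$ within the budget $t$ is
$$M(x)=\max\Big\{\sum_ip_i:\ 0\le p_i\le\frac1n,\ \ \sum_ip_i\|x-x_i\|\le t\Big\}.$$
It satisfies $\theta\le M\le1$, where $\theta=\min\{1,t/\operatorname{diam}(\mathcal R)\}$. Put $I=\iint_{\mathcal R}M\,dA$.

**Lemma 7.** *Every Borel set $D\subset\mathcal R$ satisfies*
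$$\iint_DM\,dA\ \le\ V(D)^2\ \le\ \Big(1+\frac{\operatorname{diam}(D)}t\Big)\iint_DM\,dA .$$

*Proof.* We may assume that $I_D=\iint_DM\,dA$ is positive. Filling the nearest data points first gives measurable maximizers $p_i(x)$, and
$$\mu_x=M(x)\delta_x+\sum_i\big(1/n-p_i(x)\big)\delta_{x_i}$$
belongs to $\mathcal A$. So does the mixture $I_D^{-1}\iint_DM(x)\mu_x\,dA$. Its absolutely continuous part has density $M^2/I_D$ on $D$, which gives workload $\sqrt{I_D}$.

Conversely, let $\mu\in\mathcal A$, and suppose that an optimal coupling sends mass $q_i$ from $x_i$ into $D$. For every $x\in D$ we have $\sum_iq_i\|x-x_i\|\le t+\operatorname{diam}(D)$. Scaling down the $q_i$ shows that $\mu(D)\le(1+\operatorname{diam}(D)/t)M(x)$. Integrate this over $D$ and use $(\iint_D\sqrt{f_\mu}\,dA)^2\le\operatorname{Area}(D)\mu(D)$. ∎

**Theorem 8.** *A plan with overlap $k$ and $K$ cells of positive area has cost at least $k^{-1}\sqrt{I/K}$. In particular, every partition has cost at least $\sqrt{I/m}$. For fixed $\mathcal R$, $\hat f$ and $t$, there are partitions into convex districts with cost $(1+o(1))\sqrt{I/m}$ as $m\to\infty$.*

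*Proof.* Some cell $C_T$ with $|T|\le k$ has $\iint_{C_T}M\,dA\ge I/K$. Apply Lemma 7 and take $S=T$ in (2).

For the last statement, distribute the vehicles as evenly as possible among $\lceil\sqrt m\rceil$ vertical slabs, and cut each slab horizontally. Position the cuts so that every district has $\iint M\,dA=I/m$. Since $\theta\le M\le1$, each slab has a fraction $O(m^{-1/2})$ of the area of $\mathcal R$, and each district has a fraction $O(m^{-1/2})$ of the area of its slab. A slice occupying a fraction $w$ of the width of a convex body contains a copy of that body scaled by $w$, and therefore has at least a fraction $w^2$ of its area. All districts thus have diameter $O(m^{-1/4})$, and Lemma 7 applies. ∎

A chain, in which only cyclically consecutive pairs of vehicles share territory, has $K\le2m$. Its cost is therefore at least $\sqrt{I/(8m)}$. To reach cost $V/m$ with overlap two, a plan needs at least $Im^2/(4V^2)$ cells.

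### 3.2 Structure of an optimal plan

Formula (2) involves $2^m-1$ territories, each with its own worst-case distribution. All of them can be controlled through $f^*$. Define a function $g$ and a measure $\sigma$ by
$$g=\frac1{\sqrt{f^*}},\qquad \sigma(D)=\frac1V\iint_D\sqrt{f^*}\,dA .$$

**Lemma 9.** *The measure $\sigma$ is a probability measure, and:*

1. *$\int g\,d\mu\le V$ for every $\mu\in\mathcal A$.*
2. *$V(D)\le V\sqrt{\sigma(D)}$ for every Borel set $D\subset\mathcal R$.*
3. *The function $g$ is Lipschitz with constant $V/t$.*

*Proof.* Put $V_0=\iint_{\mathcal R}\sqrt{f^*}\,dA$, and let $f\in\mathcal A$ be a density. By optimality of $f^*$, the quotient
$$\big(\sqrt{(1-\epsilon)f^*+\epsilon f}-\sqrt{f^*}\big)/\epsilon$$
has nonpositive integral. By concavity it increases to $(gf-\sqrt{f^*})/2$ as $\epsilon\downarrow0$. Monotone convergence gives $\iint gf\,dA\le V_0$.

Any $\mu\in\mathcal A$ is a weak limit of densities in $\mathcal A$: mix it with a little of $\hat f$ to create slack, and then spread the mass at each point over a small neighborhood in $\mathcal R$. Since $g$ is continuous, $\int g\,d\mu\le V_0$. The Cauchy–Schwarz inequality now gives
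$$\Big(\iint_D\sqrt{f_\mu}\,dA\Big)^2\le\iint_Dgf_\mu\,dA\ \iint_D\frac{dA}g\le V_0\iint_D\sqrt{f^*}\,dA .$$
Taking $D=\mathcal R$ shows that $V=V_0$. Thus $\sigma(\mathcal R)=1$, and statements 1 and 2 follow.

For statement 3, consider maximizing $\int g(y)\,d\pi(x,y)$ over measures $\pi$ on $\mathcal R\times\mathcal R$ with first marginal $\hat f$, subject to $\int\|x-y\|\,d\pi\le t$. This problem has value $V$ and is strictly feasible. It therefore has a Lagrange multiplier $L\ge0$, for which
$$V=Lt+\int\tilde g\,d\hat f,\qquad \tilde g(x)=\max_{y\in\mathcal R}\{g(y)-L\|x-y\|\}.$$
Since $\tilde g\ge g>0$, we have $L\le V/t$. Since $\tilde g$ is $L$-Lipschitz,
$$\iint\tilde gf^*\,dA\le\int\tilde g\,d\hat f+Lt=V=\iint gf^*\,dA .$$
This forces $g=\tilde g$. ∎

It now suffices to arrange that a point drawn from $\sigma$ is eligible for two independent, uniformly chosen vehicles.

**Theorem 10.** *For every convex region $\mathcal R$, data set, radius $t>0$ and fleet size $m$, there is a plan with overlap two and connected districts whose cost is exactly $V/m$.*

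*Proof.* For an interior point $x$ of $\mathcal R$, let $p(x)$ be the $\sigma$-measure of the part of $\mathcal R$ to the left of $x$. Let $q(x)$ be the fraction of the integral of $\sqrt{f^*}$ along the vertical chord through $x$ that lies below $x$. Because $f^*$ is positive and continuous, $(p,q)$ is a homeomorphism from the interior of $\mathcal R$ onto $(0,1)^2$, and it carries $\sigma$ to the uniform distribution. Hence
$$(a,b)=(q\sqrt p,\ \sqrt p)$$
is a homeomorphism onto the triangle $\{0<a<b<1\}$. Under $\sigma$, the pair $(a,b)$ is distributed as the minimum and maximum of two independent uniform variables.

Let $J_j=((j-1)/m,\,j/m)$, and let $D_j$ be the closure of
$$\{x:\ a(x)\in J_j\ \text{ or }\ b(x)\in J_j\}.$$
In the triangle, this set is a union of two intersecting convex sets, so $D_j$ is connected. The districts cover $\mathcal R$. Their boundaries lie in the union of $\partial\mathcal R$ and finitely many level curves of $a$ and $b$, which has zero area. Elsewhere, the eligible vehicles are $\lceil ma\rceil$ and $\lceil mb\rceil$. It follows that
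$$\sigma(U(S))=(|S|/m)^2\qquad\text{for every }S\subset[m].$$
Lemma 9 gives $V(U(S))\le V|S|/m$, and (2) completes the proof. ∎

*Remark 11.* Vehicle $j$ receives the $j$th vertical slab of $\mathcal R$, together with a band that crosses every slab to its right. The construction needs one solution of the single-vehicle problem and no search over district boundaries. Its guarantee concerns the worst case over $\mathcal A$. For a particular distribution with a light total workload, pooling may still be better.

### 3.3 Convex districts

With overlap $k$, one can always assign teams of $k$ vehicles to disjoint convex zones. On some instances, no system of convex districts improves on this by more than a constant.

**Theorem 12.** *Let $\mathcal R$ be the unit square and $1\le k\le m$. For every data set and radius, some plan with overlap $k$ and convex districts has cost at most $V\sqrt{2/(km)}$. There are a data set and a radius, depending on $m$ and $k$, for which every such plan has cost at least $V/(81\sqrt{km})$.*

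*Proof.* For the upper bound, take $\lfloor m/k\rfloor\ge m/(2k)$ vertical slabs of equal $\sigma$-measure. Give each to $k$ vehicles, leave any other vehicles idle, and apply Lemma 9.

For the lower bound, put $q=\lceil m/k\rceil\le2m/k$. Choose $q$ interior points of the square, no three collinear. Around them take disjoint discs $B_1,\dots,B_q\subset\mathcal R$ of a common radius $r$. Choose $r$ so small that every triangle with vertices in three different discs has all its altitudes at least $r$.

We first show that some disc meets at most $19k$ districts. Suppose that a district meets more than three discs, and choose one of its points in each of them. The convex hull of these points has at most three acute angles. Let $z$ be a chosen point that is not the vertex of an acute angle. Every side of the hull not incident to $z$ is at distance at least $r$ from $z$. The district therefore contains a sector at $z$ of radius $r$ and angle $\pi/2$. This sector has area $\pi r^2/4$ and lies in the concentric disc of radius $2r$. The overlap bound allows at most $16k$ districts to have such a sector at any one disc. There are thus at most $3m+16kq\le19kq$ incidences between districts and discs, as required. By (2),
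$$\mathsf{Cost}(P)\ge\min_i\frac{V(B_i)}{19k}. \tag{3}$$

We now choose the data. Center a square of side $r$ in each disc, divide it into small squares of side $\epsilon$, and put a data point at the center of each small square. Set $t=\epsilon/q$. Spreading each data point of $B_i$ uniformly over its small square costs at most $t$. Hence $V(B_i)\ge r/\sqrt q$.

Let $d(x)$ be the distance from $x$ to the data. Every $\mu\in\mathcal A$ has $\int d(x)\,d\mu\le t$, so Cauchy–Schwarz gives $V^2\le t\iint_{\mathcal R}dA/d(x)$, as in [14, Proposition 3]. For small $\epsilon$, each of the $qr^2/\epsilon^2$ small squares contributes at most $4\epsilon$ to this integral. Outside the $q$ large squares, $d(x)$ is at least $\epsilon/2$ and at least the distance to those squares, so the contribution there is $O(q\log(1/\epsilon))$. Therefore
$$V^2\le4r^2+O(\epsilon\log(1/\epsilon))\le9r^2$$
for small enough $\epsilon$. Substituting $V(B_i)\ge V/(3\sqrt q)$ into (3) gives cost at least $V/(57\sqrt{2km})$, which proves the claim. ∎

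The instance has to depend on $m$. On any fixed instance in the unit square, the strips of Example 6 have cost $O(1/m)$.

### 3.4 Variations and extensions

**Other ambiguity sets:** For densities, statements 1 and 2 of Lemma 9 use only the convexity of $\mathcal A$. Theorem 10 therefore holds for any convex set of densities on which $\iint\sqrt f\,dA$ has a positive continuous maximizer.

**Higher dimensions:** In $\mathbb R^d$, the workload is $\int f^{(d-1)/d}$. Suppose again that it has a positive continuous maximizer $f^*$, and let $\sigma$ have density $(f^*)^{(d-1)/d}/V$. Hölder's inequality replaces Cauchy–Schwarz and gives $V(D)\le V\sigma(D)^{1/d}$. Labelling $m^d$ slabs of equal $\sigma$-measure by the elements of $[m]^d$ then yields cost $V/m$ with overlap $d$.

For a Wasserstein ball, no smaller overlap suffices as $m\to\infty$. A plan with overlap $k<d$ has a cell with at least a fraction $m^{-k}$ of the volume. Moving mass $\theta$ uniformly onto that cell gives a cost of order at least $m^{-k/d}$.

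## 4 Serving finitely many customers

Lemma 5 lets $N\to\infty$ with the plan fixed, so it ignores the distance needed to traverse a long, thin district. To control that distance uniformly in $m$, we need short "rows" and "columns" for an arbitrary point set.

**Lemma 13.** *Any $m^2$ points in the unit square can be arranged in an $m\times m$ array so that the $2m$ polygonal paths along its rows and columns have total length at most $23m$.*

*Proof.* The array is given by an optimal assignment of the points to a grid; see Section B of the Supplement. ∎

**Theorem 14.** *Let $\mathcal R$ be the unit square. For every data set, radius $t>0$ and fleet size $m$, there is a plan with overlap two, whose districts are finite unions of squares, such that the following hold for all $N\ge\max\{2,(V/t)^2\}$.*

1. *Any $N$ customers whose empirical distribution lies in $\mathcal A$ can be served with makespan at most $C(1+\sqrt N\,V/m)$.*
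2. *The same bound holds in expectation for $N$ independent customers drawn from any $\mu\in\mathcal A$.*

*For such $N$, even pooling has expected makespan at least $c(1+\sqrt N\,V/m)$ for some $\mu\in\mathcal A$.*

*Proof.* Write $L=V/t$, and let $g_Q$ denote the minimum of $g$ on a square $Q$.

*Subdividing the region.* Starting from $\mathcal R$, split each square into four until its side $\ell_Q$ satisfies both
$$L\ell_Q\le g_Q\qquad\text{and}\qquad\sigma(Q)\le1/m^2 .$$
This process terminates, and we call the final squares *leaves*. By Lemma 9, the first condition implies $g\le3g_Q$ on $Q$, and hence
$$\frac{\ell_Q^2}{3g_Q}\le V\sigma(Q)\le\frac{\ell_Q^2}{g_Q}. \tag{4}$$
We claim that the sides of the leaves have sum
$$\Lambda\le4m+5V^2/t. \tag{5}$$
This is trivial if $\mathcal R$ is itself a leaf. If the parent of a leaf $Q$ violates the first condition, then $g\le5L\ell_Q$ on $Q$, so $\ell_Q\le5LV\sigma(Q)$. Such leaves contribute at most $5V^2/t$. Otherwise the parent satisfies (4) and has measure greater than $1/m^2$, so $\sigma(Q)\ge1/(12m^2)$. There are at most $12m^2$ such leaves, and their total area is at most one. By Cauchy–Schwarz they contribute at most $4m$.

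*Forming the districts.* List the leaves in the order of the Hilbert curve. Consecutive leaves touch, so the path through their centers has length at most $2\Lambda$. Put a leaf in group $s$ if the leaves preceding it have total $\sigma$-measure in $[(s-1)/m^2,s/m^2)$. This gives $m^2$ nonempty groups of consecutive leaves, each of measure at most $2/m^2$.

Represent each group by the center of its first leaf, and arrange the representatives as in Lemma 13. For each row and each column, form a walk that follows its representatives and, at each one, makes a round trip through the centers in that group. These $2m$ walks have total length at most
$$H=23m+8\Lambda .$$
Cut them into at most $4m$ pieces, each of length at most $H/(2m)$.

For the moment, give each piece its own vehicle. Each leaf is made eligible for two vehicles: one whose piece of the leaf's row passes through its center, and one whose piece of the leaf's column does so. A set $S$ of vehicles involves $i$ rows and $j$ columns with $i+j\le|S|$. The leaves with both vehicles in $S$ therefore have total measure at most
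$$2ij/m^2\le|S|^2/m^2. \tag{6}$$

*Assigning the customers.* Attribute each customer to one leaf containing it. Let $N_Q$ be the number attributed to $Q$, let $w_Q=\ell_Q\sqrt{N_Q}$, and let $G$ be the sum of $g$ over all customers. For any family $\mathcal F$ of leaves, (4) and Cauchy–Schwarz give
$$\sum_{Q\in\mathcal F}w_Q\le\Big(3VG\sum_{Q\in\mathcal F}\sigma(Q)\Big)^{1/2}.$$
By (6) and max-flow min-cut, the weights can be divided between their eligible vehicles so that no vehicle receives more than $h=\sqrt{3VG}/m$. Give each leaf entirely to a vehicle that received at least half of it. Every vehicle then has weight at most $2h$.

A vehicle travels from the depot to its piece, follows the piece, and returns. At the center of each of its occupied leaves, it makes a detour of length at most $c_0w_Q$. Its tour has length at most $2\sqrt2+H/(2m)+2c_0h$. Merging the vehicles in fours leaves $m$ vehicles and preserves overlap two. By (5), the makespan is at most
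$$C\Big(1+\frac{V^2}{tm}+\frac{\sqrt{VG}}m\Big).$$
Our assumption on $N$ gives $V^2/t\le\sqrt N\,V$. Lemma 9 gives $G\le NV$ in statement 1 and $\mathbf EG\le NV$ in statement 2. Both statements follow, the second by Jensen's inequality.

*The lower bound.* Draw the customers from $f^*$. Since $L\le\sqrt N$, we have $g\ge\frac34g(x)$ within distance $r(x)=g(x)/(4\sqrt N)$ of $x$. That disc has probability at most $\pi/(9N)$. A customer at $x$ therefore has no other customer within distance $r(x)$ with probability at least $1/2$. The total length of the $m$ tours is at least the sum of the nearest-neighbor distances, whose expectation is at least
$$\frac N2\iint_{\mathcal R}r(x)f^*(x)\,dA=\frac{\sqrt N\,V}8 .$$

Next, move a fraction $\theta$ of $\hat f$ to a corner at distance at least $1/\sqrt2$ from the depot. The resulting distribution lies in $\mathcal A$. Lemma 7 gives $V^2\ge\theta$, so either $\theta=1$ or $N\theta\ge\theta^2/t^2=1/2$. With probability at least $1-e^{-1/2}$, some vehicle must visit that corner. The larger of these two lower bounds proves the claim. ∎

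## 5 Assigning customers as they arrive

So far, the choice of vehicle has been postponed until all customers are known. An *online rule* must instead assign each customer to an eligible vehicle on arrival; the tours themselves are still computed at the end. The rule may be randomized and may know $N$. Define
$$\mathsf{Online}(P)=\inf_{\text{rules}}\ \limsup_{N\to\infty}\ \sup_Y\ \frac{\mathbf E[\text{makespan}]}{\sqrt N},$$
where $Y$ ranges over sequences of $N$ customers whose empirical distribution lies in $\mathcal A$. Applying Lemma 5 to samples from $(f^*+\hat f)/2$ shows that $\mathsf{Online}(P)\ge\beta V/(\sqrt2\,m)$ for every plan.

**Theorem 15.** *For every convex region, data set, radius $t>0$ and $m\ge2$:*

1. *The plan of Theorem 10 has $\mathsf{Online}(P)\le CV\sqrt{\log m}/m$.*
2. *Some plan with overlap three has $\mathsf{Online}(P)\le CV/m$.*
3. *Every plan with overlap two has $\mathsf{Online}(P)\ge c\sqrt{\theta\operatorname{Area}(\mathcal R)\log m}\,/m$.*

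**Proof of statements 1 and 2.** Consider any plan and a grid of mesh $\ell$. Call a nonempty intersection of a cell with a half-open grid square a *tile*. In each tile, the arrivals numbered $2^b,\dots,2^{b+1}-1$ form a *batch* of weight $\ell2^{b/2}$, for $b=0,1,\dots$. When a batch begins, assign all of it to the eligible vehicle with the least total weight.

A tile $\tau$ with $N_\tau$ customers generates weight at most $4\ell\sqrt{N_\tau}$, and no batch weighs more than $w=\ell\sqrt N$. A vehicle's tour has length at most $c_0$ times its weight, plus the length of a fixed tour through the depot and the grid centers.

Rank the vehicles from $1$ to $m$ by decreasing final weight, and let $r(T)$ be the largest rank in $T$. Let $s(y)$ be the number of vehicles with final weight at least $y$. For each vehicle, lay its batches end to end, in order of assignment, as intervals starting from zero. The largest final weight then equals
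$$\sum_{\text{batches }B}\ \int_B\frac{dy}{s(y)} .$$
Suppose that $y$ lies in a batch from $C_T$. When that batch began, every vehicle in $T$ had weight at least $y-w$. Hence $s(y-w)\ge r(T)$. Moreover, $s(y)=s(y-w)$ outside a set of length at most $mw$.

Write $T_\tau$ for the vehicles eligible on a tile $\tau$, and $g_\tau$ for the infimum of $g$ there. Lemma 9 gives $\sum_\tau g_\tau N_\tau\le NV$. The largest weight is therefore at most
$$mw+\sum_\tau\frac{4\ell\sqrt{N_\tau}}{r(T_\tau)}\ \le\ m\ell\sqrt N+4\sqrt{NV}\Big(\sum_\tau\frac{\ell^2}{g_\tau\,r(T_\tau)^2}\Big)^{1/2}.$$
Divide by $\sqrt N$, let $N\to\infty$, and then let $\ell\to0$. Since the boundaries of the cells have zero area, the Riemann sums converge, and we obtain
$$\mathsf{Online}(P)\le4c_0V\max_{\text{rankings}}\Big(\sum_T\frac{\sigma(C_T)}{r(T)^2}\Big)^{1/2}. \tag{7}$$

Suppose that, under $\sigma$, the set $T$ is formed by $k$ independent uniform choices from $[m]$. Then $r(T)=s$ has probability at most $ks^{k-1}/m^k$. The plan of Theorem 10 has this property with $k=2$, so the sum in (7) is at most $2(1+\log m)/m^2$.

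To obtain $k=3$, cut each of its cells of positive area by vertical lines into $m$ parts of equal $\sigma$-measure, and add the $j$th part to $D_j$. The sum in (7) is then at most $3/m^2$. ∎

**Proof of statement 3.** By adding vehicles with empty districts, we may assume that $m$ is a power of two. Label each cell of positive area by a pair $e$ of distinct vehicles that includes all its eligible vehicles. Let $a_e$ be the fraction of the area of $\mathcal R$ with label $e$, so that $\sum_ea_e=1$. Put $\kappa=\frac12\sqrt{\theta\operatorname{Area}(\mathcal R)N}$.

We release customers in stages. Each stage has a budget $b$ and a family of cells occupying a fraction $a$ of the area; if $a=0$, it releases nothing. In the interiors of these cells, fix a finite union of closed squares with half their total area, chosen as a function of the family alone. Release the points in these squares of a square lattice with spacing
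$$\epsilon=\sqrt{a\operatorname{Area}(\mathcal R)/(b\theta N)},$$
and give each point weight $\epsilon$. The stage has $(1+o(1))b\theta N/2$ customers, of total weight $(1+o(1))\kappa\sqrt{ab}$.

Our stages will use disjoint families of cells, and their budgets will sum to one. For large $N$, every released customer is then at distance at least its own weight from all the others. Each vehicle's tour is consequently at least as long as its total weight, up to $o(1)$. After the last stage, distribute the remaining customers as evenly as possible among the data points. The final empirical distribution is within distance $t/2+o(1)$ of $\hat f$, so the sequence is admissible.

If some $a_e\ge m^{-3/2}$, use a single stage on the cells labelled $e$. One of the two vehicles receives weight at least $(1-o(1))\kappa m^{-3/4}/2$, which is enough.

Assume now that every $a_e<m^{-3/2}$. Then $m\ge4$; let $J=\lfloor\frac12\log_2m\rfloor$. Put $S_0=[m]$, and let $S_{j+1}$ be a uniformly random half of $S_j$. Stage $j$, for $0\le j<J$, has budget $1/J$. It uses the cells whose label has one vehicle in $S_{j+1}$ and the other in $S_j\setminus S_{j+1}$. Write their fraction of the area as $4^{-j}Z_j$.

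All the weight of stage $j$ goes to $S_j$, so the stage raises the average weight in $S_j$ by
$$(1+o(1))\frac{\kappa}{m}\sqrt{Z_j/J}.$$
The stage depends only on the unordered pair of halves. Given that pair and all assignments so far, $S_{j+1}$ is equally likely to be either half. Passing from $S_j$ to $S_{j+1}$ thus preserves the expected average weight. For any online rule, it follows that
$$\mathbf E[\text{makespan}]\ge(1-o(1))\frac{\kappa}{m\sqrt J}\sum_{j=0}^{J-1}\mathbf E\sqrt{Z_j}. \tag{8}$$

A given label is used in stage $j$ with probability $(m2^{-j-1})^2/\binom m2\ge4^{-j}/2$. Hence $\mathbf EZ_j\ge1/2$. Any $i$ given vehicles all lie in $S_j$ with probability at most $2^{-ij}$. Splitting ordered pairs of labels according to their intersection, and using $2^j\le\sqrt m$, we get
$$\mathbf EZ_j^2\le1+2^j\sum_{|e\cap e'|=1}a_ea_{e'}+4^j\sum_ea_e^2\le1+2+1 .$$
Hölder's inequality gives $\mathbf E\sqrt{Z_j}\ge(\mathbf EZ_j)^{3/2}(\mathbf EZ_j^2)^{-1/2}>1/6$. The right side of (8) is therefore at least $(1-o(1))\kappa\sqrt J/(6m)$. The random sequence was chosen independently of the rule, so some fixed sequence forces this expected makespan. ∎

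## 6 Conclusions

For a fixed Wasserstein ball in a convex region, the guarantee of the best partition can be improved by the factor $(1+o(1))\sqrt{Im}/V$, and by no more. Two eligible vehicles per location obtain the whole improvement when assignments are made after demand is observed. When assignments are immediate and arrivals are adversarial, three are necessary and sufficient to obtain it up to a constant factor.

We have not tested these plans on road networks. We also do not know whether one plan can combine the exact optimality and connectivity of Theorem 10 with the finite-sample guarantee of Theorem 14.

## Supplement

### A Proof of Lemma 5

The workload of $U(S)$ must be carried by the vehicles in $S$, so the minimum in (1) is at least $h(\mu)$.

Conversely, give each cell $C_T$ a supply $\iint_{C_T}\sqrt{f_\mu}\,dA$, join it to the vehicles in $T$, and give each vehicle capacity $h(\mu)$. The definition of $h(\mu)$ is the cut condition for this network, so all the supply can be routed [12]. The measure $\sqrt{f_\mu}\,dA$ has no atoms, so each cell can be divided in the proportions given by the flow. Cells with no supply go to any eligible vehicle. This gives a partition $E_1,\dots,E_m$ attaining $h(\mu)$.

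Applying Theorem 2 to each $E_j$ gives the upper bound on the makespan, since the depot adds at most $2\operatorname{diam}(\mathcal R)$ to a tour. For the lower bound, the tours of the vehicles in $S$ concatenate into a closed walk through all customers in $U(S)$, to which Theorem 2 also applies.

Finally, exchanging the supremum over $\mu$ with the maximum over $S$ gives the formula in (2), and $S=[m]$ gives the inequality. Under pooling, $U(S)$ is empty for every other $S$. ∎

### B Proof of Lemma 13

Index the points as $z_a$, for $a\in[m]^2$, so as to maximize $\sum_az_a\cdot a$. By duality for the assignment problem [5], there are numbers $\psi_b$ such that the maximum in
$$\varphi(v)=\max_b\{z_b\cdot v-\psi_b\}$$
is attained at $b=a$ whenever $v=a\in[m]^2$. Thus $\varphi$ is convex on $\mathbb R^2$, its slopes in the coordinate directions $e_1,e_2$ lie in $[0,1]$, and $z_a$ is a subgradient at $a$.

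Fix $a$. The function $\chi(v)=\varphi(a+v)-\varphi(a)-z_a\cdot v$ is convex and nonnegative. On the convex hull of $\pm2e_1,\pm2e_2$, it is therefore bounded by
$$\delta(a)=\sum_{i=1}^2\big[\varphi(a+2e_i)+\varphi(a-2e_i)-2\varphi(a)\big].$$
If $b=a+e_i\in[m]^2$, then $z_b-z_a$ is a subgradient of $\chi$ at $e_i$. For each $e\in\{\pm e_1,\pm e_2\}$, it follows that
$$(z_b-z_a)\cdot e\le\chi(e_i+e)-\chi(e_i)\le\delta(a).$$
Hence $\|z_b-z_a\|\le\sqrt2\,\delta(a)$.

Along a line of the array in direction $e_i$, the $i$th term of $\delta$ telescopes. Its sum is at most $4$, because each increment $\varphi(v+2e_i)-\varphi(v)$ lies in $[0,2]$. Therefore $\sum_a\delta(a)\le8m$, and the rows and columns have total length at most $16\sqrt2\,m<23m$. ∎
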